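# Electricity Pooling Markets with Inelastic Demand: A Short Equilibrium Analysis of the Rasouli–Teneketzis Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electricity pool must buy a fixed amount of energy from strategic producers with finite capacities and private costs that are increasing, differentiable and strictly convex. Rasouli and Teneketzis proposed a mechanism for this market and analyzed it by matching two systems of Karush–Kuhn–Tucker conditions.

We give a short, self-contained proof of the features of their mechanism that uses only one-variable calculus. (F1) No producer makes a loss at equilibrium. (F2) Payments balance. (F3) At a non-zero Nash equilibrium the price equals the marginal cost, provided some producer operates strictly between zero and its capacity. (F4) Non-zero Nash equilibria exist, and each of them meets the demand at minimum total cost.

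The proof also determines all pure-strategy equilibria. The proviso in (F3) is used in the original proof as well, and we show by example that it cannot simply be dropped.

## I. Introduction

### A. Motivation

When the demand for electricity does not respond to price, even a small producer can have considerable market power. The independent system operator (ISO) would like to meet the demand at least cost, but it does not know the producers' costs.

Reference [1] addresses this problem with a mechanism in which each producer announces a quantity and a price. Its main result is that the non-zero Nash equilibria (NE) of the induced game yield exactly the cost-minimizing production profile. The proof writes down Karush–Kuhn–Tucker (KKT) conditions for the ISO and for each producer, and identifies the multipliers of the two systems. We know of no other proof of this result.

The KKT method is also the usual one for related mechanisms. Reference [2] applies it to elastic demand, references [3] and [4] apply it to network resource allocation, and the recent work [5] applies it to a family of quadratic payment rules. In this paper we show that the mechanism of [1] can be analyzed without it.

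### B. Contributions of the paper

We prove the results of [1] for the same mechanism and the same class of markets, including those in which some producers are idle or run at capacity. Two observations do the work.

1. A producer's best price never exceeds the price of the next producer. The producers are arranged in a cycle, so all equilibrium prices coincide. The same best-response formula shows that supply equals demand unless the common price is zero.
2. Once prices coincide and supply equals demand, the penalty for a deviation is nonnegative and vanishes to second order. Therefore the producers are at a NE exactly when each maximizes its profit as a price taker.

The table compares the two proofs.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Common price and feasibility | Two cases, a propagation argument, and a further lemma | One completed square |
| Non-zero NE are optimal | Two Lagrangians, six families of multipliers, sufficiency of KKT | A sum of $N$ inequalities |
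| The optimum is a NE outcome | Existence of KKT multipliers, then matching | An explicit price |
| Individual rationality | Three cases | Comparison with zero output |

The shorter argument also settles two points. First, [1] establishes a non-zero NE by checking only the producers' KKT conditions. A producer's utility need not be concave in its message, so this check does not by itself exclude joint deviations in price and quantity. Our proof covers them. Second, [1] states without restriction that the price is the marginal cost of the next unit and that there are exactly two NE. Both statements can fail when every producer is idle or at capacity, and we give the exact condition under which they hold.

The ingredients have a history. Identifying NE with competitive equilibria, by means of prices set by other agents and quadratic penalties, goes back to Hurwicz [6]. Summing profit inequalities is the standard proof of the first welfare theorem [7]. Comparing marginal costs by a small transfer gives the classical equal-incremental-cost rule, or Gibbs' lemma; see [8]. Among recent arguments the closest is that of [3], for a different mechanism. It obtains equal prices and complementary slackness from two separate downward price deviations, and it proves individual rationality as we do. It then relies on the KKT theorem and assumes an optimum away from the agents' individual bounds. Our contribution is to assemble these ideas into a complete, multiplier-free proof for the mechanism of [1]. No result of the references is used in the proof.

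### C. Organization

Sections II–IV give the model, the objective and the centralized problem. Section V describes the mechanism and states its properties, and Section VI concludes. Appendix A contains all the proofs, and Appendix B contains an example.

## II. The Model

The market consists of an ISO, a set $I=\{1,\dots,N\}$ of producers, and an aggregate consumer. We assume the following.

**(A1)** There are $N\ge2$ producers, and each maximizes its own utility.

**(A2)** Producer $i$ has a publicly known capacity $x_i>0$.

**(A3)** Producer $i$ has a private cost function $C_i$ that is strictly convex and differentiable on $[0,x_i]$, with one-sided derivatives at the endpoints. Moreover, $C_i(0)=0$ and $C_i'(y)>0$ for $y>0$.

**(A4)** If producer $i$ generates $e_i$ and receives $t_i$, its utility is $u_i=t_i-C_i(e_i)$.

**(A5)** The demand is a publicly known constant $D_0$ with $0<D_0\le\sum_i x_i$.

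**(A6)** The consumers are not strategic. They obtain a fixed utility $u_{D_0}$ from being served, and they pay $\sum_i t_i$.

**(A7)** The network imposes no constraints.

These assumptions cover the model of [1], which requires $N>3$ and $C_i''(y)>0$ for $y>0$. The derivative at zero is implicit in [1], where it enters the KKT conditions. The degenerate case $D_0=0$ is treated at the end of Appendix A.

## III. Objective and Method of Approach

Payments cancel in the sum of all utilities, so the social welfare is $u_{D_0}-\sum_i C_i(e_i)$. The ISO therefore seeks to cover the demand at minimum total cost.

To show that the mechanism achieves this, we attach two marginal costs to each production profile that matches the demand. We prove that the equilibrium prices for the profile are those that are at least the first and at most the second. We then show that such a price exists exactly when the profile is optimal.

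## IV. The Centralized Problem

An ISO that knew the cost functions would solve

$$
\max_{\mathbf e}\ -\sum_{i\in I}C_i(e_i)\qquad\text{s.t.}\quad 0\le e_i\le x_i\ \ (i\in I),\qquad \sum_{i\in I}e_i\ge D_0. \tag{MAX1}
$$

The objective is continuous and strictly concave on a nonempty compact convex set, so there is a unique solution $\mathbf e^*$.

Call a profile $\mathbf e\in\prod_i[0,x_i]$ *balanced* if $\sum_i e_i=D_0$. Costs are strictly increasing, so $\mathbf e^*$ is balanced. For balanced $\mathbf e$ define

$$
L(\mathbf e)=\max_{i:\ e_i>0}C_i'(e_i),\qquad U(\mathbf e)=\min_{i:\ e_i<x_i}C_i'(e_i), \tag{1}
$$

with $U(\mathbf e)=+\infty$ if all producers are at capacity. Thus $L$ is the marginal cost of the dearest unit being produced, and $U$ is that of the cheapest next unit. Since $D_0>0$, we have $L(\mathbf e)>0$. We write $L^*=L(\mathbf e^*)$ and $U^*=U(\mathbf e^*)$.

## V. The Mechanism for Inelastic Demand

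### A. Specification of the Mechanism

The following mechanism is the one proposed in [1].

**Message space.** Producer $i$ sends a quantity and a price, $m_i=(e_i,p_i)\in[0,x_i]\times[0,\infty)$.

**Allocation space.** Producer $i$ is assigned an output in $[0,x_i]$ and a payment in $\mathbb R$.

**Outcome function.** Producer $i$ generates the quantity $e_i$ that it proposed and receives

$$
t_i=p_{i+1}e_i-(p_i-p_{i+1})^2-2p_i\zeta^2,\qquad \zeta=\Big|D_0-\sum_{j\in I}e_j\Big|, \tag{2}
$$

where $p_{N+1}=p_1$.

As in [1], a NE is a profile of pure messages at which no producer can gain by changing its own message. We write $\mathbf m(\mathbf e,p)$ for the profile in which each producer $i$ sends $(e_i,p)$.

### B. Interpretation of the Mechanism

The first term of (2) is revenue at a price chosen by another producer. The second is a fine for disagreeing with that price. The third is a fine for any mismatch between supply and demand.

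The third term is proportional to the producer's own price. Under a mismatch, therefore, every producer wants to bid below the next one, as long as that bid is positive. They cannot all do so around a cycle.

### C. Properties of the Mechanism

All statements assume (A1)–(A7). They are numbered to match their counterparts in [1] and are proved in Appendix A.

**Theorem V.1 (EXISTENCE OF NE).** *The profile in which every producer sends $(0,0)$ is a NE, with zero outputs and zero payments.*

**Definition V.1.** This NE is *trivial*, and every other NE is *non-trivial*.

**Theorem V.2 (FEASIBILITY).** *Every non-trivial NE has the form $\mathbf m(\mathbf e,p)$ with $\mathbf e$ balanced and $p>0$.*

**Lemma V.1.** *Let $\mathbf e$ be balanced and let $p\ge0$. At $\mathbf m(\mathbf e,p)$ we have $t_i=pe_i$ and $\partial t_i/\partial e_i=p$ for all $i$. Furthermore, the following are equivalent:*

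- *(a) $\mathbf m(\mathbf e,p)$ is a NE;*
- *(b) $L(\mathbf e)\le p\le U(\mathbf e)$;*
- *(c) for every $i$, the output $e_i$ maximizes $\pi_i(y):=py-C_i(y)$ over $[0,x_i]$.*

The next two theorems form the main result.

**Theorem V.3.** *The production profile of every non-trivial NE is the solution $\mathbf e^*$ of MAX1.*

**Theorem V.4.** *We have $L^*\le U^*$, and $\mathbf m(\mathbf e^*,L^*)$ is a non-trivial NE. More precisely, the non-trivial NE are exactly the profiles $\mathbf m(\mathbf e^*,p)$ with $p$ real and $L^*\le p\le U^*$.*

In particular, the game has exactly two NE if $L^*=U^*$, and a continuum of NE otherwise.

**Theorem V.5 (INDIVIDUAL RATIONALITY).** *At every NE each producer's utility is nonnegative, and it is positive if the producer's output is positive.*

**Theorem V.6 (BUDGET BALANCE).** *At every message profile, the net payments to producers and consumers sum to zero.*

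**Theorem V.7 (PRICE EFFICIENCY).** *At a non-trivial NE with price $p$, the consumers pay $pD_0$. If $0<e_k^*<x_k$ for some producer $k$, then $p=C_k'(e_k^*)=U^*$, the marginal cost of the next unit.*

The statement of Theorem V.7 in [1] does not mention producer $k$, but its proof begins by choosing one. Appendix B shows that the unrestricted statement is false. Theorem V.4 describes the general situation. Whenever $D_0<\sum_i x_i$, some non-trivial NE has price $U^*$, and all of them do if and only if $L^*=U^*$.

## VI. Conclusion and Reflections

The non-trivial NE of the mechanism of [1] are the competitive equilibria of the pool. Seeing this takes three elementary facts: the location of the vertex of a parabola, the sign of a derivative at a maximum on an interval, and the tangent-line inequality for a convex function. Optimality, individual rationality and the range of equilibrium prices then follow in a few lines each.

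The analysis is static. It does not say how producers reach a non-trivial NE, and the trivial NE, at which no demand is served, is always present. The transfer argument for Theorem V.4 also uses the absence of line limits, since output must be free to move between any two producers.

## Appendix A: Proof of Theorems V.1–V.7 and of Lemma V.1

**Proof of Theorem V.1.** If $p_{i+1}=0$, then $u_i=-C_i(e_i)-p_i^2-2p_i\zeta^2$. This is zero for $m_i=(0,0)$ and negative for every other message. Hence $(0,0)$ is the unique best response of producer $i$ whenever $p_{i+1}=0$. ∎

**Proof of Theorem V.2.** The quantity $\zeta$ does not depend on the prices. Completing the square in (2) shows that $u_i$ equals $-(p_i-p_{i+1}+\zeta^2)^2$ plus terms free of $p_i$. At a NE, therefore,

$$
p_i=\max\{0,\ p_{i+1}-\zeta^2\}\le p_{i+1}\qquad\text{for all } i. \tag{3}
$$

So $p_1\le\dots\le p_N\le p_1$, and all prices have a common value $p$. If $p=0$, the preceding proof shows that the NE is trivial. If $p>0$, then (3) reads $p=p-\zeta^2$, so $\zeta=0$. ∎

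**Proof of Lemma V.1.** Suppose producer $i$ sends $(y,q)$ while the others follow $\mathbf m(\mathbf e,p)$. Then $\zeta=|y-e_i|$, and producer $i$ receives $py-(q-p)^2-2q(y-e_i)^2$. Evaluating this expression and its $y$-derivative at $(e_i,p)$ gives the two formulas for $t_i$. The producer's utility is

$$
\pi_i(y)-(q-p)^2-2q(y-e_i)^2. \tag{4}
$$

(a) ⇒ (b). With $q=p$, the function (4) is maximized at $y=e_i$, where its derivative is $p-C_i'(e_i)$. This derivative must be nonnegative if $e_i>0$ and nonpositive if $e_i<x_i$. By (1), this is (b).

(b) ⇒ (c). For $y\in[0,x_i]$,

$$
\pi_i(y)-\pi_i(e_i)\le\big(p-C_i'(e_i)\big)(y-e_i)\le0 .
$$

The first inequality holds because $C_i$ is convex. The second holds because, by (b), $y<e_i$ implies $C_i'(e_i)\le p$, and $y>e_i$ implies $C_i'(e_i)\ge p$.

(c) ⇒ (a). Since $q\ge0$, the utility (4) is at most $\pi_i(y)\le\pi_i(e_i)$. The message $(e_i,p)$ attains this bound. ∎

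**Proof of Theorem V.3.** By Theorem V.2, the NE is $\mathbf m(\mathbf e,p)$ with $\mathbf e$ balanced and $p>0$. Let $\mathbf y$ be feasible for MAX1. Adding the inequalities $\pi_i(y_i)\le\pi_i(e_i)$ of Lemma V.1(c) gives

$$
\sum_i C_i(y_i)-\sum_i C_i(e_i)\ \ge\ p\Big(\sum_i y_i-D_0\Big)\ \ge\ 0 .
$$

Hence $\mathbf e$ solves MAX1. ∎

**Proof of Theorem V.4.** Suppose $L^*>U^*$. Let $i$ and $j$ attain the maximum and the minimum in (1) at $\mathbf e^*$. Then $i\ne j$, $e_i^*>0$ and $e_j^*<x_j$. Moving a small amount $\varepsilon>0$ of output from $i$ to $j$ preserves feasibility and changes the total cost by $\varepsilon(U^*-L^*)+o(\varepsilon)<0$. This contradicts optimality, so $L^*\le U^*$.

By Lemma V.1, $\mathbf m(\mathbf e^*,p)$ is a NE exactly when $L^*\le p\le U^*$. It is non-trivial because $D_0>0$. By Theorems V.2 and V.3, there are no other non-trivial NE. ∎

**Proof of Theorem V.5.** At the trivial NE all utilities are zero. At any other NE, Theorem V.2 and Lemma V.1 give $u_i=\pi_i(e_i)\ge\pi_i(0)=0$. The inequality is strict when $e_i>0$, because the strictly concave function $\pi_i$ has only one maximizer. ∎

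**Proof of Theorem V.6.** By (A6), the consumers pay exactly the total that the producers receive. ∎

**Proof of Theorem V.7.** By Theorem V.4 and Lemma V.1, the consumers pay $\sum_i pe_i^*=pD_0$. Producer $k$ appears in both the maximum and the minimum in (1), so

$$
C_k'(e_k^*)\le L^*\le p\le U^*\le C_k'(e_k^*).
$$

All these quantities are therefore equal. ∎

**Remark.** Reference [1] also asserts that zero production is optimal whenever it is the only equilibrium outcome. For $D_0>0$, Theorem V.4 shows that this situation does not arise. For $D_0=0$, the proofs of Theorems V.1 and V.2 apply unchanged and show that every NE has zero production, which is then optimal.

## Appendix B: Example of a Market with an Interval of Equilibrium Prices

**Example B.1.** Take $N=4$, $x_1=\dots=x_4=1$, $D_0=2$, and

$$
C_1(y)=C_2(y)=y+y^2,\qquad C_3(y)=C_4(y)=5y+y^2 .
$$

This market satisfies all the assumptions of [1]. The balanced profile $\mathbf e=(1,1,0,0)$ has $L(\mathbf e)=3$ and $U(\mathbf e)=5$. By Lemma V.1, $\mathbf m(\mathbf e,p)$ is a NE for every $p\in[3,5]$, and by Theorem V.3, $\mathbf e=\mathbf e^*$. The game thus has infinitely many NE. At $p=4$, the price equals no producer's marginal cost.

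The example also shows that utilities need not be concave in the message. At $p=4$, the utility (4) of producer 1 is

$$
3y-y^2-(q-4)^2-2q(y-1)^2 .
$$

Its Hessian in $(y,q)$ has determinant $4+8q-16(y-1)^2$, which is negative near $(0,0)$.
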